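\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi}).}

\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathbb V}
\newcommand{\RV}{\mathbb{RV}}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{o_{\rm p}}
\newcommand{\Op}{O_{\rm p}}
\newcommand{\pto}{\stackrel{\rm p}{\to}}
\newcommand{\hw}{\widehat\omega}
\newcommand{\tw}{\widetilde\omega}
\newcommand{\hO}{\widehat\Omega}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Zero Variance Portfolio by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
With more assets than observations, there are fully invested portfolios whose sample variance is zero. Chang, Ding, Shi and Zhang (2026) determine the out-of-sample variance of the one with the smallest norm in a factor model, and show that a reweighted version attains the oracle risk. Their analysis passes through ridge regularization and random matrix theory. We give a short, self-contained proof of both of their theorems, in all regimes and under their assumptions. The portfolio is a normalized least-squares residual, and one regression of the returns on the latent factors separates the noise that contaminates the loadings from an independent remainder. The only probabilistic tools needed are rotation invariance, the law of large numbers for chi-squared variables, and second-moment bounds.
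\end{abstract}

\noindent Keywords: Double Descent, Factor Model, Least Squares, Minimum Variance Portfolio

\section{Introduction}

Machine learning has made it common in finance to fit models with more parameters than observations. Such models reproduce their training data exactly, and can nonetheless perform well out of sample (OOS). Kelly, Malamud and Zhou (2024) document this in return prediction, and Bartlett et al.\ (2020) characterize when it happens in linear regression.

Exact risk formulas for interpolators usually come from one of two sources. For isotropic Gaussian designs, rotation invariance suffices, as Belkin, Hsu and Xu (2020) show by extending a calculation of Breiman and Freedman (1983). For correlated designs, the standard tool is Random Matrix Theory (RMT). Hastie et al.\ (2022) add a ridge penalty, apply the local law of Knowles and Yin (2017), and send the penalty to zero. For factor regressions, Bunea, Strimas-Mackey and Wegkamp (2022) provide finite-sample risk bounds.

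Chang, Ding, Shi and Zhang (2026), henceforth CDSZ, bring the ridge and RMT approach to the minimum variance portfolio (MVP). Their model has diverging factor strengths, factors that may be non-Gaussian and serially dependent, and correlated idiosyncratic returns. In this paper, we show that their theorems can nevertheless be proved by the elementary approach.

\subsection{ZVP in High Dimension}

Let the $N\times T$ matrix $R$ contain the zero-mean returns of $N$ assets over $T$ periods. Write $\Sigma$ for their population covariance matrix and $S=T^{-1}RR^\top$ for its sample version. A weight is a vector $\omega\in\mathbb R^N$ with $\one^\top\omega=1$. Its OOS variance and its relative variance are
\[
\V(\omega)=\omega^\top\Sigma\omega,\qquad \RV(\omega)=\V(\omega)/\V(\omega^*)\ge 1,
\]
where the oracle weight $\omega^*$ minimizes $\V$. With $P_R^\perp$ denoting the projector onto the orthogonal complement of $\spn(R)=\spn(S)$, the estimator of CDSZ is
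\begin{equation}\label{eq:zvp}
\hw=\frac{S^{-1}\one}{\one^\top S^{-1}\one}\quad\text{if }N\le T,
\qquad
\hw=\frac{P_R^\perp\one}{\one^\top P_R^\perp\one}\quad\text{if }N>T.
\end{equation}
The first expression minimizes $\|R^\top\omega\|$ over all weights. The second is the shortest weight with $R^\top\omega=0$, which CDSZ call the \emph{zero variance portfolio} (ZVP). Their Theorem~1 gives $\V(\hw)$ when the limit of $N/T$ is below one, above one, or infinite. Their Theorem~2 shows that a refinement, ZVP2, attains the oracle variance in the last case.

\subsection{Simplifying the Analysis}

CDSZ regard a direct analysis of the projector in \eqref{eq:zvp} as difficult, and work with $(S+\tau I_N)^{-1}$ as $\tau\to0$. We keep the projector and change the basis of the space on which it projects.

Suppose $R=BF+E$, with loadings $B$, factors $F$ and Gaussian noise $E$. Regressing $R$ on $F$ over time produces coefficients $B+H$ and a residual block $X$, where $H$ and $X$ are independent and Gaussian given $F$. This regression is only a device in the proof, so $F$ need not be observed. Since $\spn(R)=\spn(B+H,X)$, the vector $u=P_R^\perp\one$ satisfies
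\[
B^\top u=-H^\top u .
\]
The factor exposure on the left involves diverging loadings. The right side involves a fixed number of Gaussian vectors, and two second-moment bounds show that it is negligible. What remains is a regression on pure noise, which a deterministic inequality compares with the isotropic case. When $N<T$, the same isotropic calculation applies with assets and periods interchanged.

\subsection{Contributions and Outline}

Theorems~\ref{t1} and~\ref{t2} below are due to CDSZ, and our contribution is their proof. It uses no ridge limit, no resolvent estimate, no sample eigenvectors, and no bound on the extreme eigenvalues of a large random matrix. It also shows that the excess risk of ZVP2 is at most quadratic in the error of the covariance estimator. Our account of the original argument rests on the main text of CDSZ, which defers the proofs to a supplement. We know of no other proof.

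Several ingredients are classical. The regression view of portfolio weights is due to Britten-Jones (1999) and Kempf and Memmel (2006). For i.i.d.\ Gaussian returns, Theorem~\ref{t1}(i) follows from the exact distribution theory in Kan and Smith (2008). The independence of $H$ and $X$ is a textbook property of Gaussian regression (Anderson, 2003), and partialling out goes back to Frisch and Waugh (1933). Separating a few signal coordinates from a Gaussian block is familiar from spiked models (Paul, 2007). Derezi\'nski et al.\ (2020) also study a residual projector directly, and approximate its expectation. The step specific to this paper is Proposition~\ref{p1}, which combines the split of $R$ with the uniform inequality \eqref{eq:angle}.

Section~\ref{sec:theory} states the results and Section~\ref{sec:conc} concludes. Appendix~\ref{app:A} contains the entire proof of the two theorems. Appendix~\ref{app:B}, which they do not need, recovers a finer risk formula of CDSZ.

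\section{Theory}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For a matrix $A$ of full column rank, let $A^+=(A^\top A)^{-1}A^\top$, $P_A=AA^+$ and $P_A^\perp=I-P_A$. For a positive definite $C$, let $\kappa(C)=\|C\|\,\|C^{-1}\|$. A matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $N(0,1)$. Limits are taken as $N,T\to\infty$. An error is $\op(1)$ \emph{uniformly} over a set if the supremum of its absolute value is $\op(1)$.

\subsection{ZVP and Least Squares}

Both branches of \eqref{eq:zvp} will be reduced to a regression on pure noise. The following lemma is all that we need about such a regression.

\begin{lem}\label{l1}
Let $G$ be an $n\times k$ standard Gaussian matrix, where $k\to\infty$ and $k/n\to\rho\in[0,1)$. Let $\cL\subset\mathbb R^n$ be a subspace of bounded dimension, independent of $G$. The following hold uniformly over unit vectors $y\in\cL$.
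\begin{enumerate}
\item $\|P_Gy\|^2=\rho+\op(1)$ and $n\|G^+y\|^2=\rho/(1-\rho)+\op(1)$.
\item If $X=C^{1/2}G$ for a non-random positive definite $C$ with $\kappa=\kappa(C)=O(1)$, then
\[
\|P_X^\perp y\|^2\ge\frac{1-\rho}{\kappa}-\op(1),
\qquad
\Big|\,\|P_X^\perp y\|^2-(1-\rho)\Big|\le\rho(\kappa-1)+\op(1).
\]
\end{enumerate}
\end{lem}

Part (i) is the classical isotropic calculation. Part (ii) says that correlation among the regressors changes the fitted share by at most a factor $\kappa$.

\subsection{Why the Factor Risk Vanishes}

We adopt the model of CDSZ. The returns are $R=BF+E$, where $B$ is a non-random $N\times r$ matrix and $r$ is fixed. The $r\times T$ matrix $F$ is independent of $E$. Its columns have second-moment matrix $I_r$, and $\|T^{-1}FF^\top-I_r\|=\Op(T^{-1/2})$. Let $\lambda_{B,1}\ge\dots\ge\lambda_{B,r}>0$ be the nonzero eigenvalues of $BB^\top$, and let the columns of $V$ be corresponding orthonormal eigenvectors.

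\begin{assumption}\label{a1}
\mbox{}
\begin{enumerate}
\item $E=\Omega^{1/2}Z$ with $Z$ standard Gaussian. The eigenvalues $\theta_1\ge\dots\ge\theta_N$ of $\Omega$ are bounded away from zero and infinity.
\item There is $\delta\in(0,1]$ with $\lambda_{B,1}\asymp\lambda_{B,r}\asymp N^\delta$ and $N^{\delta/2}\gg1+N/T$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
$\|P_V^\perp\one\|/\sqrt N\gg N^{1-\delta/2}/T$.
\end{assumption}

Thus $\Sigma=BB^\top+\Omega$. Given $F$, the matrix $R$ has a density, so \eqref{eq:zvp} is well defined almost surely. Put
\[
a=P_V^\perp\one,\qquad \omega_V=\frac{a}{\|a\|^2},\qquad
\bar\theta=\frac{\tr(\Omega)}{N},\qquad
d(\Omega)=\|(\Omega-\bar\theta I_N)P_V^\perp\| .
\]
Here $\omega_V$ is the shortest weight with no factor exposure, and $d(\Omega)\le\theta_1=O(1)$. The next lemma is deterministic.

\begin{lem}\label{l2}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $N>T$. There is a sequence $\varepsilon_N\to0$ such that
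\begin{equation}\label{eq:angle}
\|x\|\le\varepsilon_N\,\frac TN\,\|\one-Bx\|\qquad\text{for all }x\in\mathbb R^r .
\end{equation}
Moreover,
\begin{equation}\label{eq:oracle}
\RV(\omega_V)\le1+\frac{\{\kappa(\Omega)-1\}^2}{4\kappa(\Omega)}+o(1).
\end{equation}
\end{lem}

The factor $T/N$ in \eqref{eq:angle} offsets the squared error in the loadings, $\|H\|^2=\Op(N/T)$. Because \eqref{eq:angle} holds for every $x$, we never have to locate the random coefficient that the regression selects. This leads to the main step.

\begin{prop}\label{p1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $T/N\to\rho\in[0,1)$. Then
\[
\|B^\top\hw\|=\op(\|\hw\|)
\qquad\text{and}\qquad
(1-\rho)\|a\|^2\|\hw\|^2=1+\Op\{\rho\,d(\Omega)\}+\op(1).
\]
\end{prop}

\subsection{Out-of-Sample Variance}

For $N>T$, let $m=m_\Omega(0)$ be the unique positive number for which the quantities $p_i=m\theta_i/(1+m\theta_i)$ sum to $T$. This is the equation that defines $m_\Omega(0)$ in CDSZ, multiplied by $mT$. Their constant $c(0)$ is given by
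\[
\frac1{c(0)}=1-\frac{m^2}{T}\tr\{(I_N+m\Omega)^{-2}\Omega^2\}=1-\frac1T\sum_{i=1}^Np_i^2>0 .
\]

\begin{thm}[CDSZ, Theorem 1]\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item For $N/T\to\gamma\in(0,1)$, we have $\RV(\hw)\pto1/(1-\gamma)$.
\item For $N/T\to\gamma\in(1,\infty)$, we have
\[
\V(\hw)=c(0)\cdot\frac{\tr(\Omega)}N\cdot\frac{1+\Op\{d(\Omega)\}+\op(1)}{\one^\top P_V^\perp\one}.
\]
In the case $\Omega=\sigma^2I_N$, also $\RV(\hw)\pto\gamma/(\gamma-1)$.
\item For $N/T\to\infty$, we have $\V(\hw)/\V(\omega_V)\pto1$. In the case $\Omega=\sigma^2I_N$, also $\RV(\hw)\pto1$.
\end{enumerate}
\end{thm}

\begin{remark}
The proof of (i) uses neither Assumption~\ref{a1}(ii) nor Assumption~\ref{a2}. Elsewhere these two conditions enter only through $\lambda_{B,r}\|a\|^2\gg N^3/T^2$. In particular, the factors may have strengths of different orders.
\end{remark}

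When $d(\Omega)$ does not vanish, the error term in (ii) need not vanish either. CDSZ report a finer formula in their Section~2.4, which we state here for $\hw$. It follows from the same split of $R$.

\begin{prop}[CDSZ]\label{p2}
In the setting of Theorem~\ref{t1}(ii), let $D=(I_N+m\Omega)^{-1}$ and $K=D^{1/2}P^\perp_{D^{1/2}V}D^{1/2}$. Then
\[
\V(\hw)=c(0)\,\frac{\one^\top K\Omega K\one}{(\one^\top K\one)^2}\,\{1+\op(1)\}.
\]
\end{prop}

\subsection{ZVP2}

As in CDSZ, let $\hO$ be a positive definite estimator of $\Omega$ with $\|\hO\|+\|\hO^{-1}\|=\Op(1)$. ZVP2 minimizes $\omega^\top\hO\omega$ among the weights with $R^\top\omega=0$. Explicitly,
\[
\tw=\frac{JP^\perp_{JR}J\one}{\one^\top JP^\perp_{JR}J\one},\qquad J=\hO^{-1/2}.
\]
The infeasible version $\tw^{\rm ifs}$ takes $\hO=\Omega$.

\begin{thm}[CDSZ, Theorem 2]\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, let $\hO$ be independent of $S$, and let $N/T\to\infty$. Then
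\begin{enumerate}
\item $\RV(\tw^{\rm ifs})\pto1$;
\item $\RV(\tw)=1+\Op(\|\Omega-b\hO\|)+\op(1)$ for $b=N^{-1}\tr(\hO^{-1}\Omega)$;
\item $\RV(\tw)\pto1$ whenever $\|\hO-\Omega\|=\op(1)$.
\end{enumerate}
\end{thm}

All three parts follow from one inequality, which is Theorem~\ref{t1}(iii) and \eqref{eq:oracle} written in new coordinates:
\begin{equation}\label{eq:zvp2}
1\le\RV(\tw)\le1+\frac{(\widehat\kappa-1)^2}{4\widehat\kappa}+\op(1),
\qquad \widehat\kappa=\kappa(J\Omega J).
\end{equation}

\begin{remark}
The proof shows that $\|\Omega-b\hO\|$ in (ii) can be replaced by $\inf_{t>0}\|\Omega-t\hO\|^2$.
\end{remark}

\section{Conclusion}\label{sec:conc}

ZVP depends on the data only through their column space. In a basis of that space adapted to the factors, the factor risk is controlled by second moments, and the idiosyncratic risk by an isotropic regression. This gives both the double descent of ZVP and the optimality of ZVP2. Gaussianity of the idiosyncratic returns, which CDSZ also assume, is essential to our argument. We have not revisited their comparison with the optimally tuned ridge portfolio or the convergence rates in their supplement.

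\appendix
\section{Proofs of the Main Results}\label{app:A}

\subsection{Proof of Lemma \ref{l1}}

(i). Both quantities are quadratic forms in $y$. By polarization on an orthonormal basis of $\cL$, it suffices to treat a single unit vector $y$ independent of $G$. By rotation invariance their laws do not depend on $y$. We may therefore take $y=g/\|g\|$, where $g\sim N(0,I_n)$ is independent of $G$.

Given $G$, we have $\|P_Gg\|^2\sim\chi^2_k$ and $G^+g\sim N(0,(G^\top G)^{-1})$. With an independent $h\sim N(0,I_k)$, the rotation invariance of $G^\top G$ gives
\[
\|G^+g\|^2\stackrel{d}{=}h^\top(G^\top G)^{-1}h
\stackrel{d}{=}\|h\|^2\,[(G^\top G)^{-1}]_{11}
\stackrel{d}{=}\chi^2_k/\chi^2_{n-k+1}.
\]
The last step holds because $1/[(G^\top G)^{-1}]_{11}$ is the squared distance from the first column of $G$ to the span of the others. Both claims follow from $\|g\|^2\sim\chi^2_n$ and $\chi^2_j/j\pto1$ as $j\to\infty$.

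(ii). Rescale $C$ so that its spectrum lies in $[1,\kappa]$. From
\[
\|P_X^\perp y\|=\min_x\|C^{1/2}(C^{-1/2}y-Gx)\|,
\qquad
\|P_Xy\|=\max_{x\ne0}\frac{(C^{1/2}y)^\top Gx}{\|C^{1/2}Gx\|},
\]
we obtain
\[
\|P_X^\perp y\|^2\ge\|P_G^\perp C^{-1/2}y\|^2,
\qquad
\kappa^{-1}\|P_GC^{1/2}y\|^2\le\|P_Xy\|^2\le\|P_GC^{1/2}y\|^2 .
\]
Apply (i) to the subspaces $C^{\pm1/2}\cL$, noting that $\|C^{-1/2}y\|^2\ge1/\kappa$ and $1\le\|C^{1/2}y\|^2\le\kappa$. This gives the first claim, and places $\|P_Xy\|^2$ within $\op(1)$ of $[\rho/\kappa,\rho\kappa]$. The second claim follows because $1-1/\kappa\le\kappa-1$. \qed

\subsection{Proof of Lemma \ref{l2}}

Let $s=\|a\|/\sqrt N$, the sine of the angle between $\one$ and $\spn(B)$. Every $Bx$ is at distance at least $s\|Bx\|$ from the line spanned by $\one$. Hence $\|\one-Bx\|\ge s\lambda_{B,r}^{1/2}\|x\|$. This is \eqref{eq:angle} with $\varepsilon_N=N/(Ts\lambda_{B,r}^{1/2})$, which tends to zero by Assumptions~\ref{a1}(ii) and~\ref{a2}.

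Since $\one-a\in\spn(B)$ and $T<N$, inequality \eqref{eq:angle} lets us write
\begin{equation}\label{eq:beta}
\one=a+B\beta,\qquad \|\beta\|\le\varepsilon_N\|a\|.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
1=(a^\top\omega^*+\beta^\top B^\top\omega^*)^2\le(a^\top\Omega^{-1}a+\|\beta\|^2)\,\V(\omega^*).
\]
Also $\V(\omega_V)=a^\top\Omega a/\|a\|^4$. With $e=a/\|a\|$, we get
\[
\RV(\omega_V)\le(e^\top\Omega e)(e^\top\Omega^{-1}e)+\theta_1\varepsilon_N^2
\le\frac{(\theta_1+\theta_N)^2}{4\theta_1\theta_N}+o(1),
\]
which is \eqref{eq:oracle}. The last step is Kantorovich's inequality. It follows from $\Omega+\theta_1\theta_N\Omega^{-1}\preceq(\theta_1+\theta_N)I_N$ and the arithmetic-geometric mean inequality. \qed

\subsection{Proof of Proposition \ref{p1}}\label{app:p1}

\emph{Splitting the data.} We work on the event $FF^\top\succeq(T/2)I_r$, whose probability tends to one. Let the $T-r$ columns of $Q$ be an orthonormal basis of $\ker(F)$, and put
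\[
H=EF^\top(FF^\top)^{-1},\qquad X=EQ,\qquad P=P_X^\perp .
\]
Multiplying $R$ on the right by the invertible matrix $(F^\top(FF^\top)^{-1},Q)$ gives $(B+H,X)$. Thus $u=P_R^\perp\one$ is the residual from regressing $\one$ on $(B+H,X)$, and $\hw=u/\|u\|^2$. Write $y_x=\one-Bx$. Partialling out $X$ gives
\begin{equation}\label{eq:fw}
u=P(y_{\hat x}-H\hat x),\qquad\text{where $\hat x$ minimizes }\|P(y_x-Hx)\|\text{ over }x\in\mathbb R^r .
\end{equation}

\emph{Removing $H$.} Given $F$, the matrix $ZQ$ is standard Gaussian, and $X=\Omega^{1/2}ZQ$ is independent of $H$ because $FQ=0$. Hence, for any matrix $A$ that is a function of $X$,
\[
\mathbb E\big(\|H^\top A\|_F^2\mid F,X\big)
=\tr\{(FF^\top)^{-1}\}\tr(A^\top\Omega A)\le\frac{2r\theta_1}{T}\|A\|_F^2 .
\]
Every $y_x$ lies in the non-random space $\cL=\spn(\one,B)$, of dimension $r+1$. Apply Markov's inequality with $A=I_N$ and with $A=PU$, where the columns of $U$ are an orthonormal basis of $\cL$. Together with the first bound in Lemma~\ref{l1}(ii), this yields, uniformly in $x$,
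\[
\|H\|^2=\Op(N/T),\qquad
\|H^\top Py_x\|=\Op(T^{-1/2})\|y_x\|,\qquad
\|y_x\|=\Op(1)\|Py_x\| .
\]
By \eqref{eq:angle}, both $\|H\|\|x\|$ and $\|H\|^2\|x\|$ are $\Op(\varepsilon_N)\|y_x\|$. Therefore, uniformly in $x$,
\begin{equation}\label{eq:small}
\|PHx\|=\op(1)\|Py_x\|,\qquad
\|H^\top P(y_x-Hx)\|=\op(1)\|Py_x\| .
\end{equation}
The first bound and \eqref{eq:fw} give
\begin{equation}\label{eq:norm}
\|u\|=\{1+\op(1)\}\|Py_{\hat x}\|=\{1+\op(1)\}\min_x\|Py_x\| .
\end{equation}
Since $(B+H)^\top u=0$, the second bound gives $\|B^\top u\|=\|H^\top u\|=\op(\|u\|)$. This is the first claim.

\emph{Computing the norm.} Let the columns of $W$ be an orthonormal basis of $\spn(B)^\perp$. Partialling out $B$ instead of $X$,
\[
\min_x\|Py_x\|=\min_{x,z}\|\one-Bx-Xz\|=\|P^\perp_{W^\top X}W^\top\one\|,
\qquad \|W^\top\one\|=\|a\| .
\]
The $(N-r)\times(T-r)$ matrix $W^\top X$ has i.i.d.\ $N(0,C)$ columns with $C=W^\top\Omega W$. The eigenvalues of $C$ are at least $\theta_N$ and lie within $d(\Omega)$ of $\bar\theta$, so $\kappa(C)-1\le2d(\Omega)/\theta_N$. By Lemma~\ref{l1}(ii) and \eqref{eq:norm},
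\[
\frac{\|a\|^2}{\|u\|^2}=\Op(1),\qquad
\frac{\|u\|^2}{\|a\|^2}=1-\rho+\Op\{\rho\,d(\Omega)\}+\op(1).
\]
Multiplying the second relation by $\|a\|^2/\|u\|^2=\|a\|^2\|\hw\|^2$ proves the second claim. \qed

\subsection{Proof of Theorem \ref{t1}}

(i). The subspace $\{\omega:\one^\top\omega=0,\ B^\top\omega=0\}$ has codimension $\ell\le r+1$. Choose a basis $(A_1,A_2)$ of $\mathbb R^N$ that is orthonormal for the inner product defined by $\Sigma$, with $A_2$ spanning this subspace. For $\omega=A_1v+A_2z$,
\[
\V(\omega)=\|v\|^2+\|z\|^2,\qquad \one^\top\omega=\one^\top A_1v,\qquad R^\top\omega=Yv+Gz,
\]
where $Y=R^\top A_1$ and $G=E^\top A_2$. In particular, $\V(\omega^*)=\min\{\|v\|^2:\one^\top A_1v=1\}$.

Since $\Omega A_2=\Sigma A_2$, we have $A_2^\top\Omega A_2=I_{N-\ell}$ and $A_1^\top\Omega A_2=0$. Thus $G$ is a $T\times(N-\ell)$ standard Gaussian matrix independent of $Y$. Next, $A_1^\top BB^\top A_1+A_1^\top\Omega A_1=I_\ell$, so both summands are bounded. By Chebyshev's inequality, $T^{-1}FE^\top A_1$ and $T^{-1}A_1^\top EE^\top A_1-A_1^\top\Omega A_1$ are $\op(1)$. As $T^{-1}FF^\top\pto I_r$, it follows that $T^{-1}Y^\top Y=I_\ell+\op(1)$.

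The coordinates $(\hat v,\hat z)$ of $\hw$ minimize $\|Yv+Gz\|$ subject to $\one^\top A_1v=1$. Hence $\hat z=-G^+Y\hat v$, and $\hat v$ minimizes $\|P_G^\perp Yv\|$ under the same constraint. Lemma~\ref{l1}(i) with $n=T$ and $\cL=\spn(Y)$ gives, uniformly in $v$,
\[
T^{-1}\|P_G^\perp Yv\|^2=\{1-\gamma+\op(1)\}\|v\|^2,\qquad
\|G^+Yv\|^2=\Big\{\frac{\gamma}{1-\gamma}+\op(1)\Big\}\|v\|^2 .
\]
The first relation shows that $\|\hat v\|^2/\V(\omega^*)\pto1$. The second then gives $\RV(\hw)\pto1+\gamma/(1-\gamma)=1/(1-\gamma)$.

\medskip
(ii). Write $d=d(\Omega)$ and $\rho=1/\gamma$. By Proposition~\ref{p1}, $\|V^\top\hw\|\le\lambda_{B,r}^{-1/2}\|B^\top\hw\|=\op(\|\hw\|)$. Therefore
\[
|\V(\hw)-\bar\theta\|\hw\|^2|
\le\|B^\top\hw\|^2+\|\hw\|\,\|(\Omega-\bar\theta I_N)(P_V^\perp+VV^\top)\hw\|
\le\{d+\op(1)\}\|\hw\|^2 .
\]
Inserting the value of $\|\hw\|^2$ from Proposition~\ref{p1}, and using $d=O(1)$,
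\begin{equation}\label{eq:risk}
\V(\hw)=\frac{\bar\theta}{(1-\rho)\|a\|^2}\{1+\Op(d)+\op(1)\}.
\end{equation}
If $\Omega=\sigma^2I_N$, then $d=0$ and $\bar\theta/\|a\|^2=\V(\omega_V)$. So \eqref{eq:oracle} gives $\RV(\hw)\pto1/(1-\rho)=\gamma/(\gamma-1)$.

For general $\Omega$, it remains to compare $1/(1-\rho)$ with $c(0)$. The $p_i$ have mean $T/N$, so $p_N\le T/N$ and hence $m=O(1)$. The map $\theta\mapsto m\theta/(1+m\theta)$ is $m$-Lipschitz on $[0,\infty)$, so the variance of the $p_i$ is at most $m^2$ times that of the $\theta_i$. Thus
\[
0\le1-\frac TN-\frac1{c(0)}=\frac1T\sum_{i=1}^N\Big(p_i-\frac TN\Big)^2
\le\frac{m^2}T\|\Omega-\bar\theta I_N\|_F^2\le\frac{m^2}{T}(Nd^2+r\theta_1^2),
\]
where the last step again splits $I_N=P_V^\perp+VV^\top$. This gives $1/(1-\rho)=c(0)\{1+O(d^2)+o(1)\}$. Substituting into \eqref{eq:risk} proves (ii), because $\|a\|^2=\one^\top P_V^\perp\one$.

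\medskip
(iii). Proposition~\ref{p1} with $\rho=0$ gives $\|a\|\|\hw\|\pto1$ and $\|a\|\|B^\top\hw\|\pto0$. By \eqref{eq:beta}, $a^\top\hw=1-\beta^\top B^\top\hw\pto1$. Hence
\[
\|a\|^2\|\hw-\omega_V\|^2=\|a\|^2\|\hw\|^2-2a^\top\hw+1\pto0 .
\]
It follows that $\V(\hw)=\|B^\top\hw\|^2+\hw^\top\Omega\hw=\V(\omega_V)+\op(\|a\|^{-2})$. Since $\V(\omega_V)\ge\theta_N\|a\|^{-2}$, the ratio $\V(\hw)/\V(\omega_V)$ tends to one in probability. If $\Omega=\sigma^2I_N$, then \eqref{eq:oracle} gives $\RV(\hw)\pto1$. \qed

\subsection{Proof of Theorem \ref{t2}}

First let $\hO$ be non-random, with spectrum in a fixed interval $[1/M,M]$. The substitution $\omega=J\omega'$ replaces $(\one,R,B,\Omega)$ by $(J\one,JR,JB,J\Omega J)$. It preserves the budget constraint and all variances, and it turns $\tw$ into the ZVP \eqref{eq:zvp} of the new model.

The new model satisfies Assumption~\ref{a1}(i). It also satisfies \eqref{eq:angle} with $M^{1/2}\varepsilon_N$ in place of $\varepsilon_N$, because $\|\one-Bx\|\le M^{1/2}\|J\one-JBx\|$. The proofs of \eqref{eq:oracle}, Proposition~\ref{p1} and Theorem~\ref{t1}(iii) use nothing about $(\one,B)$ except \eqref{eq:angle} and the linear independence of these $r+1$ columns. They therefore apply to the new model and give \eqref{eq:zvp2}.

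This holds along every non-random sequence with spectrum in $[1/M,M]$. So, for each $\eta>0$, the probability that $\RV(\tw)$ exceeds $1+(\widehat\kappa-1)^2/(4\widehat\kappa)+\eta$ tends to zero uniformly over such matrices. For random $\hO$, the weight $\tw$ is a function of the independent pair $(S,\hO)$. Conditioning on $\hO$ and then letting $M\to\infty$ proves \eqref{eq:zvp2} in general.

Finally, for all real $t$ simultaneously,
\[
\widehat\kappa-1\le2\|(J\Omega J)^{-1}\|\,\|J\Omega J-tI_N\|
\le2\theta_N^{-1}\kappa(\hO)\,\|\Omega-t\hO\|,
\]
and $\kappa(\hO)=\Op(1)$. Since $(\widehat\kappa-1)^2/(4\widehat\kappa)\le\widehat\kappa-1$, taking $t=b$ gives (ii) and taking $t=1$ gives (iii). Part (i) is the case $\hO=\Omega$. \qed

\section{Proof of Proposition \ref{p2}}\label{app:B}

Keep $X$, $P$ and $\cL$ from Appendix~\ref{app:p1}. We claim that, uniformly over unit vectors $y\in\cL$,
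\begin{equation}\label{eq:de}
y^\top Py=y^\top Dy+\op(1),\qquad
y^\top P\Omega Py=c(0)\,y^\top\Omega D^2y+\op(1).
\end{equation}
Such formulas are known in ridgeless regression and sketching (Hastie et al., 2022; Derezi\'nski et al., 2020). We prove them by the usual Schur complement, and identify the constants with a Gaussian test vector, as in randomized trace estimation (Girard, 1989). Recall that $m=O(1)$, and note that
\[
\tr(D)=N-T,\qquad
c(0)=\frac{\sum_ip_i}{\sum_ip_i(1-p_i)}=\frac{\tr(\Omega D)}{\tr(\Omega D^2)} .
\]

\emph{Step 1: rounding.} Fix a small $\eta>0$ and round each $\theta_i$ up to an integer power of $1+\eta$. This multiplies $X$ on the left by a matrix within $\eta$ of $I_N$. By monotonicity of $\sum_ip_i$, it moves $m$ to a point of $[m/(1+\eta),m]$. Hence $\Omega$, $P$, $D$ and $c(0)$ all change by $O(\eta)$, uniformly in $N$. As $\eta$ is arbitrary, it suffices to prove \eqref{eq:de} when $\Omega$ has a bounded number of distinct eigenvalues.

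\emph{Step 2: block elimination.} Draw $g\sim N(0,N^{-1}I_N)$ independently of the data. The smallest $\Omega$-invariant subspace $\cL_1$ containing $\cL$ and $g$ has bounded dimension. Given $g$, use orthonormal coordinates adapted to $\cL_1\oplus\cL_1^\perp$. Then $\Omega=\mathrm{diag}(\Omega_1,\Omega_2)$, and the corresponding row blocks $X_1,X_2$ of $X$ are independent.

For $y\in\cL_1$, the vector $Py=(v,z)$ minimizes $\|y-v\|^2+\|z\|^2$ subject to $X_1^\top v+X_2^\top z=0$. Hence $z=-(X_2^+)^\top X_1^\top v$, and
\[
v=(I+X_1M_1X_1^\top)^{-1}y,\qquad z^\top\Omega_2z=v^\top X_1M_2X_1^\top v,
\]
where $M_1=(X_2^\top X_2)^{-1}$ and $M_2=X_2^+\Omega_2(X_2^+)^\top\preceq\theta_1M_1$.

For an $n\times k$ standard Gaussian $G$ with $n>k+3$, the inverse Wishart moment formula (von Rosen, 1988) states that
\[
\mathbb E\tr\{(G^\top G)^{-2}\}=\frac{k(n-1)}{(n-k)(n-k-1)(n-k-3)} .
\]
Take $G=\Omega_2^{-1/2}X_2$, for which $M_1\preceq\theta_N^{-1}(G^\top G)^{-1}$. We obtain $\|M_j\|_F=\Op(N^{-1/2})$, and so $\tr(M_j)=\Op(1)$, for $j=1,2$. Chebyshev's inequality given $(g,X_2)$ then yields $X_1M_jX_1^\top=\tr(M_j)\Omega_1+\op(1)$. Put $\hat m=\tr(M_1)$, $\hat c=1+\tr(M_2)$ and $\widehat D=(I_N+\hat m\Omega)^{-1}$. Uniformly over unit vectors $y,y'\in\cL_1$,
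\begin{equation}\label{eq:hat}
y'^\top Py=y'^\top\widehat Dy+\op(1),\qquad
y^\top P\Omega Py=\hat c\,y^\top\Omega\widehat D^2y+\op(1).
\end{equation}

\emph{Step 3: the constants.} By Chebyshev's inequality, $g^\top Ag=N^{-1}\tr(A)+\op(1)$ for every $A$ of bounded norm that is independent of $g$. The same then holds for $\widehat D$, $\Omega\widehat D$ and $\Omega\widehat D^2$, which are combinations of the boundedly many eigenprojectors of $\Omega$ with bounded coefficients.

Taking $y=y'=g$ in \eqref{eq:hat} gives $\tr(\widehat D)=\tr(P)+\op(N)=\tr(D)+\op(N)$. Since $\tr(D-\widehat D)=(\hat m-m)\tr(\Omega D\widehat D)$ and $N/\tr(\Omega D\widehat D)=\Op(1)$, we get $\hat m=m+\op(1)$. Now take $y=g$ and $y'=\Omega g$. The identity $\tr(P\Omega P)=\tr(\Omega P)$ gives $\hat c\tr(\Omega D^2)=\tr(\Omega D)+\op(N)$. Thus $\hat c=c(0)+\op(1)$, and \eqref{eq:de} follows.

\emph{Step 4: the risk.} Return to the original $\Omega$, and let $y_*$ minimize $y^\top Dy$ over $\one+\spn(B)$. Then $Dy_*=K\one$ and $y_*^\top Dy_*=\one^\top K\one$. By \eqref{eq:norm} and \eqref{eq:de}, $y_{\hat x}$ attains this minimum up to a factor $1+\op(1)$. By Pythagoras,
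\[
(y_{\hat x}-y_*)^\top D(y_{\hat x}-y_*)=y_{\hat x}^\top Dy_{\hat x}-y_*^\top Dy_*=\op(\|y_*\|^2).
\]
Together with \eqref{eq:fw} and \eqref{eq:small}, this gives $\|u-Py_*\|=\op(\|y_*\|)$. Proposition~\ref{p1} and \eqref{eq:de} now yield
\[
\V(\hw)=\{1+\op(1)\}\frac{u^\top\Omega u}{\|u\|^4}
=\{1+\op(1)\}\,c(0)\,\frac{(Dy_*)^\top\Omega(Dy_*)}{(y_*^\top Dy_*)^2},
\]
which is the stated formula. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Anderson, T. W. (2003). \emph{An Introduction to Multivariate Statistical Analysis}, 3rd edition. Wiley.

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 117:30063--30070.

Belkin, M., Hsu, D., and Xu, J. (2020). Two models of double descent for weak features. \emph{SIAM Journal on Mathematics of Data Science}, 2:1167--1180.

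Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? \emph{Journal of the American Statistical Association}, 78:131--136.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. \emph{Journal of Finance}, 54:655--671.

Bunea, F., Strimas-Mackey, S., and Wegkamp, M. (2022). Interpolating predictors in high-dimensional factor regression. \emph{Journal of Machine Learning Research}, 23(10):1--60.

Chang, J., Ding, Y., Shi, Z., and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.

Derezi\'nski, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. arXiv:2006.10653.

Frisch, R. and Waugh, F. V. (1933). Partial time regressions as compared with individual trends. \emph{Econometrica}, 1:387--401.

Girard, D. (1989). A fast `Monte-Carlo cross-validation' procedure for large least squares problems with noisy data. \emph{Numerische Mathematik}, 56:1--23.

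Hastie, T., Montanari, A., Rosset, S., and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50:949--986.

Kan, R. and Smith, D. R. (2008). The distribution of the sample minimum-variance frontier. \emph{Management Science}, 54:1364--1380.

Kelly, B., Malamud, S., and Zhou, K. (2024). The virtue of complexity in return prediction. \emph{Journal of Finance}, 79:459--503.

Kempf, A. and Memmel, C. (2006). Estimating the global minimum variance portfolio. \emph{Schmalenbach Business Review}, 58:332--348.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probability Theory and Related Fields}, 169:257--352.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statistica Sinica}, 17:1617--1642.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. \emph{Scandinavian Journal of Statistics}, 15:97--109.

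\endgroup
\end{document}
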